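# Identities below a Cost Bound: a Dichotomy for Valued CSP

Claude

*Autonomous unpublished manuscript*

## Abstract

A reformulation of a Valued CSP is valid during branch and bound if it preserves the cost of every assignment cheaper than the current upper bound. Recognizing valid reformulations therefore means deciding which identities hold on these assignments.

We classify this problem for every finite language of cost functions on a finite domain, with finite or infinite costs. Suppose that the language is on the tractable side of the Valued CSP dichotomy when variables may be fixed. Then, for each fixed $d$, a cheapest assignment on which a given sum of $d$-ary rational functions is non-zero can be found in polynomial time. For all other languages, this is NP-hard for some $d$.

The main step is a pinning theorem for the tractable languages, valid over every field: some such assignment becomes optimal once $O(d)$ of its values are fixed. This reduces the problem to the recently solved case of hard constraints alone.

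For these languages, we obtain polynomial time algorithms for equivalence and for optimal reformulation under an upper bound. When each value can also be favored by a finite unary cost, we can optimize under a congruence modulo a fixed prime power.

## 1 Introduction

A Valued CSP [Schiex *et al.*, 1995] asks for an assignment that minimizes a sum of local cost functions. Solvers obtain lower bounds by rewriting this sum. Optimal Soft Arc Consistency (OSAC) finds the best rewriting by cost shifts through linear programming [Cooper *et al.*, 2007]. On binary problems with finite costs, no reformulation on the same scopes does better.

As its authors observed, this guarantee fails once some assignments are forbidden, whether by hard constraints or by an upper bound $k$. Two formulations then need only agree on the assignments of cost less than $k$. Their difference is a sum of local functions that vanishes on this set. One would like to know all such identities.

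For hard constraints alone, this is the bounded-degree ideal membership problem, whose complexity has just been classified [arXiv:2612.40016]. With costs, the general results we know concern submodular set functions [Goemans and Ramakrishnan, 1995; Nägele *et al.*, 2019]. The obstacle is that the operations which make a valued language tractable preserve a cost bound only on average.

We settle the question for all finite languages. For identities of fixed arity with rational coefficients, finding a cheapest violating assignment is polynomial whenever optimization with fixed variables is on the tractable side of the known dichotomy. Otherwise it is NP-hard for some arity.

The proof associates a polyhedron with the feasible assignments. We show that two vertices can be selected in each bounded face, one variable at a time (Section 4). We then show that any assignment is dominated by a mixture of boundedly many vertices (Section 5). Two alternating sums give the pinning theorem (Section 6). Section 7 draws the consequences for reformulation.

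## 2 Preliminaries

Let $D$ be a finite domain with $|D|\ge2$. A *language* $\Gamma$ is a finite set of cost functions on $D$ with values in $\mathbb Q_{\ge0}\cup\{\infty\}$. An instance $P$ has $n$ variables. Its cost $\mathcal V_P(x)$ is a sum of positive rational multiples of functions of $\Gamma$, each applied to a list of variables, possibly with repetitions. An assignment is *feasible* if its cost is finite. To *pin* a variable is to fix its value. We write $x[T]$ for the projection of $x$ on $T$.

An operation $c:D^m\to D$, with $m\ge2$, is *idempotent* if $c(a,\dots,a)=a$, and *cyclic* if it is invariant under cyclic shifts of its arguments. Operations act on tuples coordinatewise. A rational probability distribution $\omega$ on $m$-ary operations *improves* $f$ if, for all tuples $x^1,\dots,x^m$,
$$\mathbb E_{c\sim\omega}\,f(c(x^1,\dots,x^m))\le\frac1m\sum_j f(x^j).$$

**Definition 2.1** *A language is* cyclic *if some distribution on idempotent cyclic operations improves all its functions.*

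The *basic LP* of an instance chooses a distribution on the finite-cost tuples of each function, with consistent marginals on each variable, and minimizes the expected cost. It is dual to the OSAC program. We use the following known results.

**Theorem 2.2**

*(a) Instances with pins are solvable in polynomial time if $\Gamma$ is cyclic* [Kolmogorov *et al.*, 2017; Bulatov, 2017; Zhuk, 2020]. *Otherwise they are NP-hard* [Kozik and Ochremiak, 2015].

*(b) Take a feasible instance of a cyclic language, and delete every value that occurs in no feasible assignment. The value of the basic LP is then the optimal cost* [Kolmogorov *et al.*, 2017].

A function from $D^n$ to a field is *$d$-local* if it is a sum of functions of at most $d$ variables each. These are given by tables. A rational $d$-local function is a polynomial of degree at most $d(|D|-1)$, so Theorem 1.3 of [arXiv:2612.40016] gives the following.

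**Theorem 2.3** *Fix $d$ and a finite set of relations preserved by an idempotent cyclic operation. One can decide in polynomial time whether a rational $d$-local function vanishes on all solutions of a CSP over these relations.*

**Definition 2.4** *The problem $\mathrm{NZ}_d(\Gamma)$ takes an instance $P$ and a rational $d$-local function $\varphi$. It asks for a cheapest feasible assignment with $\varphi(x)\ne0$, if there is one.*

The cost of this assignment is the largest bound below which the identity $\varphi=0$ holds.

For example, let $\mathcal V_P$ be the cut function of the complete graph on four Boolean variables. The assignments of cost less than 4 are those that do not have exactly two ones. This relation is preserved by none of minimum, maximum, majority and minority, so Theorem 2.3 does not apply to it. It satisfies the identity $(x_1-x_2)(x_3-x_4)=0$, which first fails at cost 4.

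## 3 Faces and stable assignments

From now on, we fix a distribution $\omega$ on idempotent cyclic operations. A non-empty set $A\subseteq D^I$ is *closed* if the operations in the support of $\omega$ preserve it. A function $h:A\to\mathbb Q$ is *convex* if $\omega$ improves it. If $\omega$ improves a feasible instance, its feasible assignments form a closed set on which its cost is convex.

We allow projections to repeat coordinates. Composing a convex function with a projection gives a convex function. If $h$ is convex on $A$ and $\pi$ is a projection, then
$$\hat h(y)=\min\{h(x):\pi(x)=y\}$$
is convex on $\pi(A)$. The minimizers of a convex function form a closed set.

The convex functions on $A$ form a rational polyhedral cone. Fix generators $h_1,\dots,h_s$ of this cone, and put
$$e_A(x)=(h_1(x),\dots,h_s(x)),\qquad \Pi(A)=\operatorname{conv}e_A(A)+\mathbb R^s_{\ge0}.$$

**Definition 3.1** *A* face *of $A$ is the set of minimizers of a convex function. It is* flat *if this function can be taken to be a combination of all the generators with positive coefficients. A tuple is* stable *in $A$ if it belongs to an inclusion-minimal face.*

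Faces, flat faces and minimal faces are the preimages of the faces, bounded faces and vertices of $\Pi(A)$. For submodular functions on $\{0,1\}^n$, all tuples are stable and the flat faces are the chains. If $\omega$ consists of the minimum operation alone, only the least tuple of $A$ is stable.

**Lemma 3.2** *The minimizers of a convex function on a face form a face. Hence non-empty intersections of faces are faces, and convex functions are constant on minimal faces. A projection $\pi$ maps faces, flat faces and minimal faces of $A$ onto faces of the same kind of $\pi(A)$.*

**Proof:** For the first claim, add a large multiple of the function defining the face. Next, $\pi$ maps the minimizers of $h$ onto those of $\hat h$. Let $u$ be the sum of the generators for $\pi(A)$. If $h$ is a positive combination, then $h-\varepsilon u\circ\pi$ is convex for some $\varepsilon>0$. So $\hat h-\varepsilon u$ is convex, and $\hat h$ is a positive combination. Finally, if $M$ is minimal, every convex function on $\pi(A)$ is constant on $\pi(M)$, so $\pi(M)$ is minimal. ■

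Fix a closed set $A$, with coordinate projections $B_i$. Let $E$ be the monoid of families $\rho=(\rho_i:B_i\to B_i)_i$ that map $A$ into $A$. It contains the identity and, for each $x\in A$, the constant family $\rho_i\equiv x_i$.

An *$A$-relation* is a closed set whose coordinates are given *sorts* in $I$, such that coordinates of sort $i$ take values in $B_i$ and the set is preserved by $E$. Because of the constant families, a coordinate of sort $i$ takes all the values in $B_i$. The set $A$, the sets $B_i$ and their equality relations are $A$-relations. So is $E$, with one coordinate $(i,b)$ of sort $i$ for each $b\in B_i$. Projections of $A$-relations, and joins along coordinates of equal sorts, are $A$-relations.

**Lemma 3.3** *Let $\mu$ be a distribution on a face $F$ of an $A$-relation. If the coordinates in a set $J$ have the same sort and the same marginal under $\mu$, then $F$ contains a tuple that is constant on $J$.*

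**Proof:** Let $h\ge0$ be convex with zero set $F$, and extend it by $\infty$ outside the relation. Add equality constraints on $J$. The constant families show that every value in $B_i$ remains feasible at each coordinate of sort $i$. The distribution $\mu$ gives a solution of the basic LP of value 0. Apply Theorem 2.2(b). ■

**Lemma 3.4** *For every stable $x\in A$, there is $\rho\in E$ such that:*

1. *$\rho$ maps each face of each $A$-relation into itself;*
2. *$V_i=\rho_i(B_i)$ consists of exactly one value from each minimal face of $B_i$;*
3. *$x_i\in V_i$ for all $i$.*

**Proof:** Let $E_0$ be the smallest face of $E$ containing the identity. If $y$ minimizes a convex function $h$ on an $A$-relation, then $\sigma\mapsto h(\sigma(y))$ is convex on $E$ and is minimized by the identity. So every element of $E_0$ satisfies 1. In particular, $E_0$ is closed under composition.

Choose $\rho\in E_0$ with the smallest total image $V=(V_i)_i$. Replacing it by a power, we may assume $\rho^2=\rho$. The restrictions to $V$ of the maps $\rho\sigma$, for $\sigma\in E_0$, are permutations and form a group $\Sigma$.

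Suppose that $\gamma\in\Sigma$ moves $b\in V_i$. Under the uniform distribution on $\{\tau\rho:\tau\in\Sigma\}\subseteq E_0$, the coordinates $(i,b)$ and $(i,\gamma b)$ have the same marginal. By Lemma 3.3, some $\sigma\in E_0$ identifies $b$ and $\gamma b$. This is impossible, since $\rho\sigma$ permutes $V$. So $\Sigma$ is trivial.

Hence, for $b\in V_i$, the face $E_0(b)=\{\sigma_i(b):\sigma\in E_0\}$ is mapped to $b$ by $\rho$. By 1, each minimal face inside $E_0(b)$ contains $b$, so $b$ is stable. Conversely, a minimal face of $B_i$ contains some $b\in V_i$. It then lies in $E_0(b)$, and so contains no other element of $V_i$. This proves 2.

Finally, $\rho(x)$ lies in the minimal face of $x$. The face $E_0(\rho(x))$ of $A$ therefore contains $x$. Choose $\sigma\in E_0$ with $\sigma\rho(x)=x$, and replace $\rho$ by $\sigma\rho$. ■

Fix such a $\rho$, and call a tuple *reduced* if its values lie in the sets $V_i$. A *cell* is the set of reduced tuples in a face of an $A$-relation. It is *flat* if the face is. A function is *definable* if it agrees with a convex function on a cell, its *domain*, and is $\infty$ elsewhere.

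**Lemma 3.5**

*(a) The reduced tuples of an $A$-relation $C$ correspond bijectively to the vertices of $\Pi(C)$.*

*(b) If a reduced partial tuple extends to a face, the minimum of a convex function over its extensions in that face is attained at a reduced tuple.*

*(c) Definable functions are closed under sums that are not identically $\infty$, and under minimizing out variables. Their sets of minimizers are cells.*

*(d) Every rational affine function on the polytope of a flat cell is definable. If $H$ is a flat cell of $B_i$, these are all the definable functions with domain $H$, and every cell contained in $H$ is a face of its polytope.*

**Proof:** Write $N(b)$ for the minimal face containing $b\in V_i$.

(a) A minimal face contains a reduced tuple by Lemma 3.4. It contains only one, because its coordinate projections are minimal. A reduced $y$ is the only reduced tuple in the face $\{z:z_j\in N(y_j)\text{ for all }j\}$, so it is stable.

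(b) Replace each prescribed value $b$ by the condition of lying in $N(b)$. The minimizers under these weaker conditions form a face. Any reduced tuple in it extends the partial tuple.

(c) For sums, join the relations. To minimize out variables, first add a large multiple of the non-negative function whose zero set is the face, and then use (b). The last claim follows from Lemma 3.2.

(d) Any linear combination of the generators becomes non-negative after adding a large multiple of the positive combination that is constant on the cell. For the rest, the only one-coordinate $A$-relation of sort $i$ is $B_i$, and its convex functions are affine on $H$. ■

We identify a flat cell with its polytope. In particular, its edges are two-element cells.

## 4 Selecting vertices

For a flat cell $F$ of $A$, the projection $F_i$ is a flat cell of $B_i$. Cells of different sorts are regarded as different. We first construct functions that order the edges consistently across coordinates.

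**Lemma 4.1** *Let $G$ be a flat cell of some $B_i$, with $|G|\ge2$. There are affine functions $w_H$, one on each flat cell $H$ of each $B_j$, such that:*

1. *$w_G$ is not constant;*
2. *for every edge $\{y,y'\}$ of a flat cell $F$ of $A$, the numbers $w_{F_j}(y'_j)-w_{F_j}(y_j)$ with $y_j\ne y'_j$ are all positive, all negative or all zero.*

**Proof:** Let $\theta$ be a maximal equivalence relation on $G$ that is a cell and has at least two classes. Equality is a candidate. Let $\bar G$ be the set of classes.

A *link* from $H$ is a non-negative definable function on $H\times G$ that depends only on the class of its second argument, and whose domain projects onto both $H$ and $G$. We view this domain as a bipartite graph between $H$ and $\bar G$. Connectivity in this graph defines an equivalence relation on $G$ that is a cell and contains $\theta$. By maximality, the domain is either connected or the graph of a map from $H$ onto $\bar G$.

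For $s\ne t$ and $\alpha\ne\beta$, a link *matches* $(s,t)$ with $(\alpha,\beta)$ if its zero set is $\{(s,\alpha),(t,\beta)\}$. For an edge $\{y,y'\}$ of a flat cell, let $\zeta_{yy'}$ be a non-negative affine function on the cell that vanishes only on this edge. We use two observations.

(O1) Suppose that an edge $\{y,y'\}$ of $F$ changes coordinates $j$ and $l$, and that a link $g$ from $F_j$ matches $(y_j,y'_j)$ with $(\alpha,\beta)$. Then a link from $F_l$ matches $(y_l,y'_l)$ with $(\alpha,\beta)$. To obtain it, minimize $\zeta_{yy'}(z)+g(z_j,\cdot)$ over the $z\in F$ with given $z_l$.

(O2) If the union of two classes is a cell, some edge of $G$ joins them, because the graph of a polytope is connected.

*Case 1: a link $g$ with connected domain matches some pair with some $(\alpha,\beta)$.* Fix this $(\alpha,\beta)$. Compose the function $\min_s\,(g(s,\gamma)+g(s,\gamma'))$ with itself, by summing and minimizing over intermediate classes. After enough steps we obtain a definable $g_0\ge0$ that is finite on all of $\bar G^2$, with zero set $\{(\alpha,\alpha),(\beta,\beta)\}$.

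Call a pair $(s,t)$ of $H$ *positive* if some link matches it with $(\alpha,\beta)$. By composing with $g_0$, we can choose such a link $g_{st}$ that is finite on all of $H\times\bar G$. Put
$$w_H=\sum_{(s,t)\text{ positive}}\big(g_{st}(\cdot,\alpha)-g_{st}(\cdot,\beta)\big).$$
This is affine by Lemma 3.5. The pairs $(s,t)$ and $(t,s)$ cannot both be positive. Otherwise, composing the two zero sets would give the cell $\{(s,t),(t,s)\}$, contrary to Lemma 3.3.

Let $\{s,t\}$ be an edge of $H$, and let $g'$ be a finite link with
$$g'(t,\alpha)-g'(t,\beta)>g'(s,\alpha)-g'(s,\beta).$$
We claim that $(s,t)$ is positive. Add to $g'$ an affine function on $H$ and a multiple of $g_0(\cdot,\alpha)$ on $G$, so that it becomes zero at $(s,\alpha)$ and $(t,\beta)$, and positive at $(s,\beta)$ and $(t,\alpha)$. The displayed inequality makes this possible. Then add large multiples of $\zeta_{st}$ on $H$ and of $\min_\gamma g_0(\cdot,\gamma)$ on $G$. The result matches $(s,t)$ with $(\alpha,\beta)$.

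So a term of $w_H$ can increase from $s$ to $t$ only if $(s,t)$ is positive. In that case its own term increases and no term decreases. Thus $w_H(t)>w_H(s)$ exactly when $(s,t)$ is positive, and 2 follows from (O1). By (O2), $G$ has an edge from some $s\in\alpha$ to some $t\in\beta$. Adding $\zeta_{st}$ to $g_0$ shows that $(s,t)$ is positive, which gives 1.

*Case 2: the domain of every link that matches a pair is the graph of a map.* Call a map from $H$ onto $\bar G$ *admissible* if its graph is a cell. Let $\Sigma$ be the group of permutations of $\bar G$ whose graphs are cells.

Consider the cell of tuples $(a_\sigma)_{\sigma\in\Sigma}$ in which the class of $a_\sigma$ is the image under $\sigma$ of the class of $a_{\rm id}$. Fix a representative of each class, choose a class $\gamma$ uniformly, and let $a_\sigma$ represent $\sigma\gamma$. All marginals are equal. So, by Lemma 3.3, $\Sigma$ fixes some class $\gamma_0$.

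Take a non-negative affine function on $G$ vanishing at a single element of $\gamma_0$. Minimize it over each class, and sum the result over $\Sigma$. This gives a $\Sigma$-invariant function $u$ on $\bar G$ that is affine on $G$ and vanishes only at $\gamma_0$. Put
$$w_H=\sum_{\pi\text{ admissible}}u\circ\pi .$$

Suppose that admissible maps $\pi$ and $\pi'$ both separate the ends of an edge $\{s,t\}$ of $H$. By (O2), $G$ has an edge $\{s',t'\}$ from $\pi(s)$ to $\pi(t)$. The function
$$(a,\gamma)\mapsto\zeta_{s't'}(a)+\min\{\zeta_{st}(b):a\in\pi(b),\ \pi'(b)=\gamma\}$$
is a link from $G$ that matches $(s',t')$ with $(\pi'(s),\pi'(t))$. Its domain is therefore the graph of a map, so $\pi'=\sigma\pi$ for some $\sigma\in\Sigma$.

Hence $w_H(t)-w_H(s)$ is a positive multiple of $u(\pi(t))-u(\pi(s))$ for any separating $\pi$, and is zero if there is none. Applying this to the quotient map of $G$ gives 1.

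For 2, suppose that an admissible $\pi$ separates $y_j$ and $y'_j$. Restricting $\zeta_{y_jy'_j}$ to the graph of $\pi$ gives a link that matches them with $(\pi(y_j),\pi(y'_j))$. By (O1), the same pair of classes is matched at every other changed coordinate. The domain of each such link is the graph of a separating admissible map, so all the signs agree. ■

**Theorem 4.2** *One can choose elements $\operatorname{top}(H)$ and $\operatorname{bot}(H)$ of each flat cell $H$ of each $B_i$, distinct when $|H|\ge2$, such that every flat cell $F$ of $A$ contains both*
$$\operatorname{top}(F)=(\operatorname{top}(F_i))_i\quad\text{and}\quad\operatorname{bot}(F)=(\operatorname{bot}(F_i))_i.$$

**Proof:** Take the functions of Lemma 4.1 for some $G$. Let $H^+$ maximize $w_H$ on $H$, and let $F^+$ maximize $W(y)=\sum_iw_{F_i}(y_i)$ on $F$. These are flat cells. We claim that $(F^+)_i=(F_i)^+$.

Let $y\in F^+$ and $b\in(F_i)^+$. Perturb $w_{F_i}$ slightly so that $b$ is its only maximizer. Starting from $y$, follow edges of $F$ that increase the perturbed function until coordinate $i$ equals $b$. Each edge changes coordinate $i$ and does not decrease $w_{F_i}$. By Lemma 4.1 it does not decrease $W$, and it increases $W$ if it increases $w_{F_i}$. As $y$ maximizes $W$, both functions stay constant along the path. So $y_i\in(F_i)^+$ and $b\in(F^+)_i$, which proves the claim. The same holds for the minimizers $H^-$ and $F^-$.

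List all choices of $G$, and repeat the list $|D|$ times. Applying the successive operators $+$ reduces every $H$ to a single element $\operatorname{top}(H)$. The operators $-$ give $\operatorname{bot}(H)$. If $|H|\ge2$, the first $w_H$ that is not constant sends the two sequences into disjoint sets. ■

## 5 Bounded decompositions

We extend functions linearly to distributions, and write $\mu\preceq\nu$ if $h(\mu)\le h(\nu)$ for all convex $h$. Equivalently, $e_A(\mu)\le e_A(\nu)$ coordinatewise. A point of $\Pi(A)$ is minimal in this order exactly when it lies on a bounded face. The point mass at $x$ is written $\delta_x$.

Our aim is to find $\mu\preceq\delta_x$ supported on a number of stable tuples that does not depend on the number of coordinates. For closed $B\subseteq D$, let $h_B$ be the sum of its generators.

**Lemma 5.1** *There is a rule that maps distributions $\mu,\nu$ on any closed set to a distribution $\Psi(\mu,\nu)\preceq\mu$. It is polynomial in $\mu$ and $\nu$, and commutes with projections. Moreover, there is $\kappa>0$ such that, if $B\subseteq D$ is closed and $K\subseteq B$ lies in no flat face of $B$, then for distributions on $B$,*
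$$h_B(\mu)-h_B(\Psi(\mu,\nu))\ge\kappa\prod_{a\in K}\mu(a)\prod_{b\in B}\nu(b).$$

**Proof:** Fix such a pair $(B,K)$. Let $C$ be the closed set of all operations in the variables $(X_a)_{a\in K}$ and $(Z_b)_{b\in B}$ that are composed from the support of $\omega$, including the variables themselves. Evaluation at $X_a=a$, $Z_b=b$ is a projection $\pi$ from $C$ onto $B$. Let $\lambda$ be uniform on the $X_a$.

Minimize $(h_B\circ\pi)(\gamma)$ over the distributions $\gamma\preceq\lambda$. If $\lambda$ were optimal, LP duality would give a convex $h$ such that every $X_a$ minimizes $h_B\circ\pi+h$. Then $K$ would lie in the flat face minimizing $h_B+\hat h$. So some rational $\gamma\preceq\lambda$ is strictly better than $\lambda$.

Evaluation at tuples of any closed set is also a projection of $C$. Hence $\mathbb E_{g\sim\gamma}\,h(g(X,Z))$ is at most the average of the $h(X_a)$, for every convex $h$ and all such tuples. The inequality is strict for $h_B$ at $X_a=a$, $Z_b=b$.

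Now choose $(B,K)$ uniformly, draw $g$ from its $\gamma$, and draw all $X_a$ from $\mu$ and all $Z_b$ from $\nu$, independently. Let $\Psi(\mu,\nu)$ be the law of $g(X,Z)$. If there is no pair $(B,K)$, put $\Psi(\mu,\nu)=\mu$. ■

**Lemma 5.2** *There is a finite set $\mathcal M$ of distributions on $D$, depending only on $\omega$, with the following property. For every closed $A$ and $x\in A$, there is $\mu\preceq\delta_x$ such that each marginal $\mu_i$ belongs to $\mathcal M$ and is supported on a flat face of $B_i$.*

**Proof:** We work in a real closed extension of $\mathbb R$ [Bochnak *et al.*, 1998]. Call a sequence of positive elements a *scale* if the first is infinitesimal and each later one is smaller than every power of its predecessor. The sign of a non-zero real polynomial at a scale is the sign of its dominant monomial, which does not depend on the scale. So the terms of a scale are algebraically independent over $\mathbb R$. By quantifier elimination, any two scales of equal length satisfy the same first-order formulas with real parameters.

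Take a scale of length $2|A|-1$. Let $\nu$ give its first $|A|-1$ terms as masses to the tuples other than $x$, and the remaining mass to $x$. Define $\nu'$ likewise from the next $|A|-1$ terms, and let $\eta$ be the last term. Brouwer's theorem for these polynomial maps, and Lemma 5.1, transfer to real closed fields. So there is a distribution $\tilde\mu$ with
$$\tilde\mu=\eta\nu'+(1-\eta)\Psi(\tilde\mu,\nu).\tag{1}$$
Let $\mu$ be its standard part, obtained by dropping infinitesimals.

Since $\Psi(\tilde\mu,\nu)\preceq\tilde\mu$, equation (1) gives $\tilde\mu\preceq\nu'$. Hence $\mu\preceq\delta_x$. The marginals $\tilde\mu_i,\nu_i,\nu'_i$ also satisfy (1), so
$$h_{B_i}(\tilde\mu_i)-h_{B_i}(\Psi(\tilde\mu_i,\nu_i))=O(\eta).$$
But $\eta$ is infinitesimal relative to $\prod_b\nu_i(b)$. By Lemma 5.1, the support of $\mu_i$ must lie in a flat face.

It remains to bound the possibilities for $\mu_i$. List the masses $\nu_i(b)$ with $b\ne x_i$ in decreasing order, then those of $\nu'_i$, then $\eta$. Each mass is within a factor 2 of its largest summand, so this list is a scale.

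Equation (1) says that $\tilde\mu_i$ lies in the fiber over $\nu'_i$ of a polynomial self-map of the hyperplane of total mass 1. The map is defined over $\mathbb R(\nu_i,\eta)$, and $\nu'_i$ is a generic point of the hyperplane over this field. The fiber is therefore finite.

The number of distributions in this fiber that lie in a given real box is a first-order property of the scale. So the finite set of their standard parts depends only on $B_i$, on $x_i$, and on the two orderings of the masses. These data have finitely many possibilities. ■

**Theorem 5.3** *There is an integer $r$, depending only on $\omega$, such that for every closed $A$ and $x\in A$, some distribution $\preceq\delta_x$ is supported on at most $r$ stable tuples.*

**Proof:** Take $\mu$ from Lemma 5.2, and a minimal point $p\le e_A(\mu)$ of $\Pi(A)$. It lies on a bounded face. Projection on coordinate $i$ induces an order-preserving linear map from $\Pi(A)$ to $\Pi(B_i)$. It sends $p$ to $p_i=e_{B_i}(\mu_i)$, because the latter point is already minimal.

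Choose reduced tuples and the selector $\operatorname{top}$ as in Sections 3 and 4. We decompose $p$ by removing mass at unit rate. For $0\le t<1$, put
$$p(t)=\frac1{1-t}\Big(p-\int_0^te_A(y(s))\,ds\Big),\qquad y(t)=\operatorname{top}(F(t)),$$
where $F(t)$ is the smallest face containing $p(t)$. The point $p(t)$ moves directly away from $y(t)$ until it reaches a smaller face, and it stays still once it is a vertex. So $y(t)$ is piecewise constant, and $p=\int_0^1e_A(y(t))\,dt$.

The image of $p(t)$ lies in the relative interior of $F(t)_i$, which is a face of $\Pi(B_i)$ by Lemma 3.2. Also $y_i(t)=\operatorname{top}(F(t)_i)$. Thus coordinate $i$ follows the same process in $\Pi(B_i)$, starting from $p_i$.

Its switching times depend only on $B_i$, on $\mu_i\in\mathcal M$, and on the choice of a vertex in each bounded face of $\Pi(B_i)$. So the switching times of all coordinates lie in one finite set that depends only on $\omega$. This bounds the number of values of $y(t)$. ■

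## 6 Pinning and the dichotomy

Say that $\omega$ has *soft constants* if each $a\in D$ is the only minimizer of some finite unary function improved by $\omega$.

**Theorem 6.1** *Let $f$ be convex on a closed set $R\subseteq D^n$. Let $\varphi$ be $d$-local over any field and not identically zero on $R$. Then there are a minimizer $x$ of $f$ on $\{y\in R:\varphi(y)\ne0\}$ and a set $T$ of at most $(r+2)d$ variables such that $x$ also minimizes $f$ on*
$$\{y\in R:y[T]=x[T]\}.$$
*If $\omega$ has soft constants, $2d$ variables suffice.*

**Proof:** Let $v$ be the minimum of $f$ subject to $\varphi\ne0$, and call a tuple attaining it a *solution*. Singletons are closed. So we can choose an inclusion-maximal closed $S\subseteq R$ in which some solution $x^0$ is stable.

*Step 1: there is $T_1$, of size at most $rd$, such that $S=\{z\in R:z[T_1]\in S[T_1]\}$.*

Suppose not, and let $\mathcal T$ be the family of all sets of at most $rd$ variables. For each $T\in\mathcal T$, choose $z^T\in R\setminus S$ and $s^T\in S$ that agree on $T$. For $J\subseteq\mathcal T$, let $S_J$ be the closed set generated by $S$ and the $z^T$ with $T\in J$.

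We build a closed set $A$ whose tuples have one block $y^J\in S_J$ for each $J\subseteq\mathcal T$. It is generated by:

- for each $s\in S$, the tuple with all blocks equal to $s$;
- for each $T\in\mathcal T$, the tuple whose block $J$ is $z^T$ if $T\in J$, and $s^T$ otherwise.

The projection of $A$ on block $J$ is $S_J$. Every $y\in A$ satisfies
$$y^J[T]=y^{J\triangle\{T\}}[T],\tag{2}$$
because the generators do.

Apply Theorem 5.3 to the tuple with all blocks equal to $x^0$. We obtain stable tuples $y_1,\dots,y_r$, each with positive weight, allowing repetitions. Let $M$ be the minimal face of $S$ containing $x^0$. The convex function defining $M$ shows that every $y_j^\emptyset$ lies in $M$. The minimal face of $y_j$ therefore projects onto $M$. Moving $y_j$ within this face changes no convex function, so we may assume $y_j^\emptyset=x^0$.

Let $J\ne\emptyset$. The function $y\mapsto f(y^J)$ is convex on $A$, so $f(y_j^J)\le v$ for some $j$. This tuple is stable in $S_J$, which strictly contains $S$. By maximality it is not a solution, and hence $\varphi(y_j^J)=0$. It follows that
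$$\sum_{J\subseteq\mathcal T}(-1)^{|J|}\prod_{j=1}^r\varphi(y_j^J)=\varphi(x^0)^r\ne0 .$$
Now expand the product into terms that each involve only the variables of some $T\in\mathcal T$. By (2), the contributions of $J$ and $J\triangle\{T\}$ to such a term cancel. So the sum is zero, a contradiction.

*Step 2: there are a solution $x\in S$ and a set $T_2$, of size at most $2d$, such that $x$ minimizes $f$ on $\{y\in S:y[T_2]=x[T_2]\}$.*

Apply Sections 3 and 4 to $S$, choosing $\rho$ so that $x^0$ is reduced. Add to $f$ a small generic positive combination of the generators. This gives a linear functional $f'$ on $\Pi(S)$ with positive coefficients. It takes distinct values at the vertices and respects the strict inequalities of $f$.

Let $x$ be the reduced tuple with $\varphi(x)\ne0$ and least $f'$. Then $f(x)\le f(x^0)$, so $x$ is a solution. Suppose that, for every $T$ of size at most $2d$, some reduced tuple agrees with $x$ on $T$ and has smaller $f'$.

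Let $\mathcal D$ be the family of faces of $\Pi(S)$ that contain $x$ and on which $f'$ is largest at $x$. They are bounded, since $f'$ increases along every unbounded direction. If $\Phi$ is a face containing $x$ on which $x$ does not minimize $f'$, then
$$\sum_{F\in\mathcal D,\ F\subseteq\Phi}(-1)^{\dim F}=0.\tag{3}$$

To see this, let $Q$ be the vertex figure of $\Phi$ at $x$. Its part $Q^-$ where $f'\le f'(x)$ is a non-empty polytope, and no vertex of $Q$ lies on the cutting hyperplane. Each face of $Q$ that crosses the hyperplane gives two faces of $Q^-$ whose dimensions differ by one. These cancel in Euler's relation for $Q^-$. The remaining faces, including the empty one, correspond to the terms of (3).

Take $|T|\le2d$ and, for $i\in T$, flat cells $H_i\ni x_i$. The conditions $y_i\in H_i$ define the vertices of a face $\Phi$, and by assumption $x$ does not minimize $f'$ on it. By (3), the signed count of the $F\in\mathcal D$ with $F_i\subseteq H_i$ for all $i\in T$ is zero. By induction on the sizes of the $H_i$, so is the signed count of those with $F_i=H_i$ for all $i\in T$.

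The product $\varphi(\operatorname{top}F)\,\varphi(\operatorname{bot}F)$ is a sum of terms that each depend on at most $2d$ of the cells $F_i$. Therefore
$$\sum_{F\in\mathcal D}(-1)^{\dim F}\varphi(\operatorname{top}F)\,\varphi(\operatorname{bot}F)=0 .$$
If $F\ne\{x\}$, its two selected vertices are distinct. One of them has smaller $f'$ than $x$, so $\varphi$ vanishes there. The sum thus equals $\varphi(x)^2\ne0$, a contradiction.

So, for some $T_2$, the tuple $x$ minimizes $f$ among the reduced tuples that agree with it on $T_2$. Lemma 3.5(b) extends this to all tuples of $S$.

Finally, put $T=T_1\cup T_2$. By Step 1, every tuple of $R$ that agrees with $x$ on $T$ lies in $S$, which proves the first claim. With soft constants, every tuple of $R$ is stable. Then $S=R$, and we can take $T_1=\emptyset$. ■

The bound $2d$ cannot be lowered. Take the cut function of the complete graph on $2d$ variables and $\varphi=\prod_{i\le d}(x_{2i-1}-x_{2i})$. Every assignment with $\varphi\ne0$ costs $d^2$, and flipping any one variable lowers this cost.

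**Theorem 6.2** *Let $\Gamma$ be a finite language on a finite domain $D$. If $\Gamma$ is cyclic, then $\mathrm{NZ}_d(\Gamma)$ is solvable in polynomial time for every fixed $d$. Otherwise $\mathrm{NZ}_{|D|}(\Gamma)$ is NP-hard.*

**Proof:** Suppose that $\Gamma$ is cyclic. Enumerate all ways of pinning at most $(r+2)d$ variables. For each feasible pinned instance, let $O$ be its set of optimal assignments.

By Theorem 2.2(b) and LP duality, after deleting infeasible values, costs can be shifted so that the constant term is the optimum and all other costs are non-negative. So $O$ is defined by constraints on the original scopes and on single variables. It is therefore the solution set of the CSP formed by its own projections on these scopes and variables.

These projections can be computed by further pinning, using Theorem 2.2(a). They are closed relations of bounded arity, so they belong to a fixed finite set that includes the singletons. Theorem 2.3 decides whether $\varphi$ vanishes on $O$. If it does not, we find a witness by fixing the variables one at a time. By Theorem 6.1, the cheapest witness over all pinnings solves $\mathrm{NZ}_d(\Gamma)$.

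If $\Gamma$ is not cyclic, take an instance with consistent pins. Merge all variables pinned to the same value, and remove the pins. Let $\varphi$ be the indicator that the at most $|D|$ merged variables take their prescribed values. Hardness follows from Theorem 2.2(a). ■

## 7 Properties

In this section $\Gamma$ is a fixed language, and the bound $k\in\mathbb Q_{>0}\cup\{\infty\}$ is part of the input. All identities below the bound can be represented at once.

**Theorem 7.1** *Let $\Gamma$ be cyclic and $d$ be fixed. Given $P$ and $k$, one can compute in polynomial time a* test set *of assignments of cost less than $k$, such that any rational $d$-local function vanishing on it vanishes on all assignments of cost less than $k$.*

**Proof:** Start with the empty set. Compute a basis of the $d$-local functions vanishing on the current set, and apply Theorem 6.2 to each basis element. If some answer costs less than $k$, add it and repeat. Each addition lowers the dimension, which is initially $O(n^d)$. ■

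Two instances are *$k$-equivalent* if $\min(k,\mathcal V_P)=\min(k,\mathcal V_Q)$. This is the usual equivalence of Weighted CSP with maximum cost $k$.

**Corollary 7.2** *If $\Gamma$ is cyclic, $k$-equivalence is decidable in polynomial time. If $\Gamma$ contains all pins and is not cyclic, it is NP-hard under Turing reductions.*

**Proof:** Let $d$ be the largest arity in $\Gamma$, and compare the two costs on the test sets of both instances. Suppose that they agree. The indicators of the forbidden tuples of $Q$, and the difference of the finite parts of the two costs, are $d$-local and vanish on the test set of $P$. So $\mathcal V_Q=\mathcal V_P$ wherever $\mathcal V_P<k$, and symmetrically.

For hardness, $P$ is $k$-equivalent to an infeasible instance exactly when its optimum is at least $k$. ■

We can now compute optimal in-scope reformulations when the allowed assignments are specified by hard constraints and a budget. The objective being reformulated need not be tractable.

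**Corollary 7.3** *Let $\Gamma$ be cyclic and $d$ be fixed. Let $P$ be an instance over $\Gamma$ with optimum less than $k$. Let $Q$ be any Weighted CSP on the same variables, with finite costs and arity at most $d$. Consider the problems with the scopes of $Q$ and non-negative rational costs that agree with $Q$ wherever $\mathcal V_P<k$. One with the largest constant term $c_\varnothing$ can be found in polynomial time.*

**Proof:** By Theorem 7.1, it suffices to impose agreement on the test set. This is a linear program of polynomial size in the new cost tables. ■

**Corollary 7.4** *For cyclic $\Gamma$ and fixed $j$, the $j$-th smallest distinct finite cost of an instance can be found in polynomial time.*

**Proof:** Given the smaller costs $v_1,\dots,v_{j-1}$, apply Theorem 6.2 to $\prod_{i<j}(g-v_i)$, where $g$ is the cost with infinite table entries replaced by 0. ■

With soft constants, Theorem 2.3 is not needed and other fields can be used. This case includes every tractable finite-valued core [Thapper and Živný, 2016], as well as bounded-arity submodular functions on any fixed finite lattice.

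**Corollary 7.5** *Suppose that $\Gamma$ is improved by an $\omega$ with soft constants, and let $q$ be a fixed prime power. Given integer tables $a_i$ and an integer $b$, a cheapest feasible assignment with $\sum_ia_i(x_i)\equiv b\pmod q$ can be found in polynomial time, by solving $O(n^{2(q-1)})$ pinned instances.*

**Proof:** A generic non-negative combination $u$ of the soft constants is injective on $D$. Scale and shift it to have integer values in $[0,L)$. Adding a small multiple of $\sum_iL^{-i}u(x_i)$ makes all costs distinct and preserves their strict inequalities. Each feasible pinned instance now has a unique optimum.

Let $q$ be a power of the prime $p$. Let $N(x)$ be the sum of the least non-negative residues of the $a_i(x_i)$ and of $-1-b$. By Lucas's theorem, the congruence holds exactly when $\binom{N(x)}{q-1}$ is non-zero modulo $p$. By Vandermonde's identity, this function is $(q-1)$-local. Theorem 6.1 shows that one of the optima with at most $2(q-1)$ pins is the required assignment. ■

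## 8 Related works

In-scope irreducibility was introduced in [Cooper *et al.*, 2007]. When every assignment is allowed, all reparametrizations have a simple local description; see [Dlask *et al.*, 2023]. Theorem 7.1 describes them when the allowed set is a sublevel set of a cyclic instance.

Ideal membership for CSP was developed in [Mastrolilli, 2019] and [Bulatov and Rafiey, 2022], and its tractable side was completed in [arXiv:2612.40016]. That theorem is the case of Theorem 6.2 in which all costs are 0 or $\infty$, and we use it as a subroutine. Global modular constraints on Boolean CSP were studied in [Brakensiek *et al.*, 2019].

For submodular set functions, parity constraints go back to [Grötschel *et al.*, 1981] and [Goemans and Ramakrishnan, 1995]. Prime power congruences were solved in [Nägele *et al.*, 2019], and the $j$-th smallest value in [Mizutani, 2026]. Enumerating pins and using inclusion-exclusion are ideas from this line of work. Its proofs uncross sets by union and intersection, which a general cyclic language does not provide. Those results hold in the value oracle model, whereas ours need explicit cost functions of bounded arity.

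Several tools are adapted from the classification of Valued CSP. Giving each variable its own sort, so that constant maps preserve feasibility, comes from [Kolmogorov *et al.*, 2017], and Lemma 3.4 is a form of their reduction to cores. The use of pairs of values exposed by unary functions follows [Thapper and Živný, 2016]. The alternative between connected and functional relations modulo a maximal congruence is standard, as in [Barto and Kozik, 2014]. Identity (3) is a classical consequence of Euler's relation. To our knowledge, Theorems 4.2, 5.3 and 6.1 are new in this generality.

## 9 Conclusion

For a fixed finite language, bounded-arity rational identities below a cost bound have the same tractability boundary as optimization with pins. On the tractable side, equivalence and optimal in-scope reformulation under such a bound are polynomial.

Some questions remain. We give no explicit bound on $r$, so the general algorithm is a classification result rather than a practical method. Theorem 6.1 holds over every field, but our algorithm for finite fields assumes soft constants. We have not treated composite moduli. It would also be useful to identify inexpensive families of these identities that could be maintained during search.
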